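# A Decidability Dichotomy for Defeasible Modalities on Tree-Definable Frames

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defeasible modality quantifies over the most normal accessible worlds, as determined by a well-founded preference order. We ask which assumptions on this order keep satisfiability decidable on every *regular* class of frames, that is, every class definable in the infinite binary tree in monadic second-order logic. We give the full answer for orders that omit one finite poset $Q$ with at least two elements. The modal language is decidable on all regular classes exactly when $Q$ embeds in $\mathbf{2+2}$, and its fixed-point extension exactly when $Q$ embeds in $\mathbf{2+1}$. These thresholds are the interval orders and the ranked orders, which underlie the postulates of Disjunctive Rationality and Rational Monotonicity. Semiorders and unrestricted orders each give an undecidable logic on some regular class. For the modal language, unrestricted orders become decidable again if they compare states labeled by worlds. We also prove that full defeasible linear temporal logic is PSPACE-complete.

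## 1. INTRODUCTION AND MOTIVATION

Britz and Varzinczak [5] equip a Kripke model with a preference order on its worlds, and read $\boxdot\alpha$ as "$\alpha$ holds in the most normal accessible worlds". They give a decision procedure over the modal logic K. Their wider aim is to add such operators to logics of action, knowledge and obligation, alongside the conditionals of Kraus, Lehmann and Magidor (KLM) [15]. Later work has pursued this aim one logic at a time [6, 9, 17]. Even for linear time, decidability has to our knowledge been established only for fragments [8, 9].

The difficulty is that one order serves all modalities at all worlds. Suppose we say of a server that a restart normally succeeds, and that it is running at all normal future moments. A moment that is abnormal among the outcomes of a restart is then abnormal in every larger set of alternatives. Through transitivity, such judgments can constrain worlds that lie arbitrarily far apart.

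Classical modal logic has a general method for proving decidability: interpret the frames in the infinite binary tree and apply Rabin's theorem [14, 20]. We call the classes of frames obtained in this way *regular*. The method does not apply directly to defeasible modalities. A preference order is a binary relation unrelated to the tree, and Rabin's theorem allows quantification only over sets.

In this paper we determine when decidability on all regular classes nevertheless holds. We do so for every class of orders given by one forbidden finite poset, for semiorders, and for unrestricted orders. The table shows the familiar cases. Each class of orders is contained in the next, and "yes" means decidable on every regular class of frames.

| Well-founded orders | Omitted posets | Modal language | With fixed points |
|---|---|---|---|
| linear | $\mathbf{1+1}$ | yes | yes |
| ranked | $\mathbf{2+1}$ | yes | yes |
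| semiorders | $\mathbf{2+2}$, $\mathbf{3+1}$ | no | no |
| interval orders | $\mathbf{2+2}$ | yes | no |
| all | none | no | no |

Ranked orders are the semantics of Rational Monotonicity [16]. Over finite propositional languages, interval orders are the semantics of Disjunctive Rationality [2, 12]. Both postulates were proposed as norms of reasoning. Among classes given by one forbidden poset, they also turn out to mark the exact limits of decidability.

Section 2 defines regular classes, and Section 3 gives the semantics and the main theorem. Sections 4 and 5 treat its decidable and undecidable sides. Section 6 considers arbitrary frames and orders on states, and Section 7 settles defeasible linear temporal logic. Sections 8 and 9 discuss related work and open questions. The proofs are collected in the Appendix.

## 2. REGULAR CLASSES OF FRAMES

A *frame* is a tuple $\langle W,R_1,\dots,R_n\rangle$ of a non-empty set of worlds and binary relations on it. A *structure* may also have finitely many unary predicates. We write $R(w)$ for the set of $R$-successors of $w$.

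Let $T=\{0,1\}^*$ be the infinite binary tree with its two successor relations. Rabin's theorem says that the monadic second-order (MSO) theory of $T$ is decidable. Moreover, every MSO formula over $T$ is effectively equivalent to a nondeterministic parity tree automaton, and finiteness of sets is MSO-definable in $T$ [20, 23].

DEFINITION 1. *A class of structures is regular if there are MSO formulae over $T$, with set parameters $\bar Z$, that define a domain and each predicate and relation, and an MSO formula $\chi(\bar Z)$, such that the class consists up to isomorphism of the structures defined by the parameters satisfying $\chi$.*

Examples are $\langle\mathbb N,\mathrm{succ},\le\rangle$, the countable linear orders, the finite words of a regular language, and the countable trees with relations given by programs of dynamic logic with converse.

The MSO theory of a regular class is decidable. Regularity is effectively preserved by the following standard operations (see [10]):

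- keeping only the members that satisfy an MSO sentence;
- adding unary predicates in all possible ways;
- adding MSO-definable predicates or relations, forgetting symbols, or passing to a definable subset;
- replacing each element by a fixed finite number of marked copies.

## 3. MODAL PREFERENTIAL SEMANTICS

A *preference order* is a well-founded strict partial order $\prec$. We write $\min X$ for the set of $\prec$-minimal elements of $X$, and $x\parallel y$ when $x$ and $y$ are incomparable.

DEFINITION 2 ([5]). *A preferential model is a frame with a valuation and a preference order on $W$. Its normal accessibility relations are given by $\widetilde R_i(w):=\min R_i(w)$.*

The language $\widetilde{\mathcal L}$ is generated by
$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\Box_i\alpha\mid\boxdot_i\alpha ,$$
where $\Box_i$ and $\boxdot_i$ are the boxes of $R_i$ and $\widetilde R_i$. We use two extensions.

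- $\widetilde{\mathcal L}_c$ adds conditionals $\alpha\mathrel{|\!\sim}\beta$, which may be nested. Such a formula holds everywhere if $\min[\![\alpha]\!]\subseteq[\![\beta]\!]$, and nowhere otherwise.
- $\widetilde{\mathcal L}_\mu$ further adds the least fixed points $\mu Z.\alpha$ of the modal $\mu$-calculus. Conditionals may not contain free fixed-point variables.

A formula is *satisfiable* if it holds at some world of some model. Since $\neg\alpha\mathrel{|\!\sim}\bot$ says that $\alpha$ holds everywhere, satisfiability in $\widetilde{\mathcal L}_c$ also decides global entailment from finite knowledge bases.

We write $\mathbf k$ for the chain with $k$ elements and $+$ for disjoint union. A poset $Q$ *embeds* in an order if it is isomorphic to an induced suborder. Otherwise the order is *$Q$-free*. The following classes are standard [11].

- *Ranked orders* are the $(\mathbf{2+1})$-free preference orders. Equivalently, there is an ordinal-valued $\kappa$ with $x\prec y$ iff $\kappa(x)<\kappa(y)$.
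- *Interval orders* are the $(\mathbf{2+2})$-free ones. Equivalently, $a\prec b$ and $c\prec d$ imply $a\prec d$ or $c\prec b$.
- *Semiorders* are the $(\mathbf{3+1})$-free interval orders.

We can now state the main result.

THEOREM 1. *Let $Q$ be a finite poset with at least two elements, and admit only $Q$-free preference orders.*

1. *If $Q$ embeds in $\mathbf{2+2}$, then $\widetilde{\mathcal L}_c$-satisfiability is decidable on every regular class of frames. Otherwise already $\widetilde{\mathcal L}$-satisfiability is undecidable on some regular class of finite frames.*
2. *If $Q$ embeds in $\mathbf{2+1}$, then $\widetilde{\mathcal L}_\mu$-satisfiability is decidable on every regular class of frames. Otherwise it is undecidable on some regular class of finite frames.*

PROOF. See Appendix A.5. □

It is convenient to separate the classical part of a formula from its demands on the order. Given $\varphi\in\widetilde{\mathcal L}_c$, list as $\delta_1,\dots,\delta_m$ its subformulae of the form $\boxdot_i\beta$ or $\alpha\mathrel{|\!\sim}\beta$. Let $\gamma^\flat$ result from $\gamma$ by replacing the outermost occurrences of these by fresh atoms $p_1,\dots,p_m$. For $\delta_j$ as displayed, put $b_j:=\beta^\flat$. In a Kripke model that interprets the fresh atoms, put
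$$P_j:=[\![p_j]\!],\qquad B_j:=[\![b_j]\!],\qquad S_j:=R_i\ \text{ or }\ W\times[\![\alpha^\flat]\!],\ \text{respectively.}$$

DEFINITION 3. *An order fits these data if $P_j=\{w\mid\min S_j(w)\subseteq B_j\}$ for every $j$.*

If the order fits, induction shows that each subformula $\gamma$ has the same extension as $\gamma^\flat$. Conversely, any order fits once each $p_j$ is interpreted as $\delta_j$. Hence $\varphi$ is satisfiable iff $\varphi^\flat$ is satisfiable in a Kripke model that some admitted order fits.

## 4. DECIDABLE CLASSES OF PREFERENCES

For ranked orders we prove more than decidability: passing to normal accessibility relations preserves regularity.

THEOREM 2. *Let $\mathcal F$ be a regular class with relations $R_1,\dots,R_n$. The expansions of its members by $\widetilde R_1,\dots,\widetilde R_n$, as $\prec$ ranges over the ranked orders, form a regular class, whose definition can be computed. The same holds for well-orders.*

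PROOF. See Appendix A.2. □

Thus every MSO-definable construct can be applied to the $\widetilde R_i$ without losing decidability. This includes iteration, converse, graded modalities, path quantifiers and propositional quantifiers.

The theorem can also be applied repeatedly, which gives one independent ranking for each agent. To nest minimization along a single ranking, apply it again to the $R_i$ together with relations defined from the $\widetilde R_i$, and require the two versions of each $\widetilde R_i$ to agree.

Theorem 2 fails for interval orders, by Theorem 4 below. The truth values of defeasible formulae, however, remain definable.

THEOREM 3. *Let $\mathcal F$ be a regular class with relations $S_j$ and predicates $B_j,P_j$, for $1\le j\le m$. The members of $\mathcal F$ that some well-founded interval order fits form a regular class, whose definition can be computed.*

PROOF. See Appendix A.3. □

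Both proofs represent accessibility by paths in a graph laid along the tree, and compare only the sets of worlds reachable from neighboring vertices. The main task is to express in MSO that these local comparisons come from one global order.

The decidability results combine with unraveling as usual. A surjective bounded morphism $h$ pulls an order back by $x\prec' y$ iff $h(x)\prec h(y)$. This preserves ranked and interval orders, and makes $h$ a bounded morphism for the $\widetilde R_i$ as well. For these two kinds of orders it therefore suffices that every frame in a class be a bounded morphic image of a frame in a regular subclass.

## 5. UNDECIDABLE CLASSES OF PREFERENCES

For disjoint sets $Y,X$, write $Y\ll X$ if every element of $X$ lies above some element of $Y$. Equivalently, $\min(X\cup Y)\subseteq Y$, so a defeasible box can express it. The statement $y\prec x$ is the case of two singletons.

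DEFINITION 4. *A comparator for a class $\mathcal C$ of orders gives, for all $n,m\ge1$, a finite set with constraints of the forms $Y\ll X$ and $Y\not\ll X$. Some order in $\mathcal C$ must satisfy the constraints when $n=m$, and none may do so when $n>m$.*

For an example, take $Y=\{y_1,\dots,y_n\}$ and $X=\{x_1,\dots,x_m\}$, with the constraints
$$Y\ll X,\qquad Y\setminus\{y_i\}\not\ll X\quad(1\le i\le n).\tag{1}$$
For each $i$, some element of $X$ lies above $y_i$ and above no other element of $Y$. Hence $n\le m$. When $n=m$, the pairs $y_i\prec x_i$ alone satisfy (1).

The hidden order can thus compare cardinalities, which suffices to check the run of a counter machine. This comparator fails when the class excludes large disjoint unions of two-element chains. In those cases we use the forbidden poset itself to do the counting.

THEOREM 4. *Let $\mathcal C$ be the class of all preference orders, of semiorders, or of $Q$-free preference orders for a finite $Q$ that does not embed in $\mathbf{2+2}$. Then $\widetilde{\mathcal L}$-satisfiability over $\mathcal C$ is undecidable on some regular class of finite frames. For interval orders the same holds for $\widetilde{\mathcal L}_\mu$, with a single fixed-point operator.*

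PROOF. See Appendix A.4. □

The satisfiable formulae on these classes can be enumerated. The valid ones therefore cannot, and no effective proof system is sound and complete for them.

## 6. ARBITRARY FRAMES AND ORDERS ON STATES

In KLM semantics the order compares *states*, several of which may be labeled by the same world [4, 15]. Britz and Varzinczak simplify this by ordering the worlds themselves. Comparator (1) depends on the simplification, since copies of a single $x\in X$ could serve all the $y_i$. We now show that restoring states restores decidability for unrestricted orders.

DEFINITION 5. *A state model is a Kripke model with a set $\Sigma$, a surjection $\ell:\Sigma\to W$ and a preference order on $\Sigma$. Formulae are evaluated as before, with $\min X:=\ell(\min\ell^{-1}(X))$ for $X\subseteq W$.*

The next result makes no assumption about frames.

THEOREM 5. *From $\varphi\in\widetilde{\mathcal L}_c$ one can compute:*

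1. *an MSO sentence that is true in exactly those frames on which $\varphi$ is satisfiable in a state model;*
2. *in polynomial time, a formula of the classical $\mu$-calculus with converse and universal modalities that is satisfiable on exactly those frames on which $\varphi$ is satisfiable with a ranked order.*

PROOF. See Appendix A.6. □

Part 2 makes existing decision procedures, such as that of [21], available for ranked defeasible modalities at polynomial overhead. Part 1 also has a consequence for orders on worlds. A *blow-up* of a frame replaces each world by a non-empty countable set of copies, with two copies related whenever their originals are.

COROLLARY 1. *If a class of frames has a decidable MSO theory, then $\widetilde{\mathcal L}_c$-satisfiability in its state models is decidable. If moreover its frames are countable and it is closed under blow-ups, the same holds for its preferential models with unrestricted orders.*

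PROOF. See Appendix A.6. □

## 7. AN APPLICATION: DEFEASIBLE LINEAR TIME

The defeasible linear temporal logic of Chafik et al. [8, 9] extends LTL, with next ($\mathsf X$) and until ($\mathsf U$), by $\boxdot$ and its dual. A model carries an arbitrary preference order on $\mathbb N$, and $\boxdot\alpha$ holds at $t$ iff $\alpha$ holds throughout $\min[t,\infty)$.

Although its orders are unrestricted, this logic falls on the decidable side. The reason is that its formulae need only interval orders. Constructing those orders explicitly also gives the exact complexity.

THEOREM 6. *Every satisfiable formula of defeasible LTL is satisfiable with an interval order. Satisfiability reduces in polynomial time to that of LTL, and is PSPACE-complete.*

PROOF. See Appendix A.7. □

## 8. DISCUSSION AND RELATED WORK

The closest results concern individual systems. There are tableaux over K without and with conditionals [5, 6], decision procedures for fragments of defeasible LTL [8, 9], and a PSPACE procedure for defeasible standpoint logic [17]. Work on ranked and interval preferences has mainly concerned representation theorems and closure constructions [2, 3, 12, 16]. We know of no earlier classification of preference orders by the decidability of their defeasible modalities.

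Several of our tools come from work on automata and constraints. Lemma 1 below adapts to the infinite tree the description of MSO-definable relations by walks due to Bloem and Engelfriet [1]. Carapelle et al. [7] use the idea of stating in a monadic logic that a system of local order constraints is solvable.

Toruńczyk and Zeume [24] decide emptiness for tree automata that compare infima and suprema of linearly ordered data. Lemma 2 is close to their result, and its condition (iii) plays the role of their gap condition. We prove it directly because we need definability, for relations that may run both up and down the tree. Their data order is dense, so well-foundedness needs a further argument, which Theorem 2 supplies.

The layered constructions in Theorem 5 descend from rational closure and System Z [16, 19]. Unions of chains are used as models of conditional logic by Friedman and Halpern [13].

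## 9. CONCLUSION AND FUTURE WORK

Among preference orders given by one forbidden poset, interval orders are the largest class whose defeasible modal logic is decidable on all regular classes of frames. Ranked orders are the largest for which this survives the addition of fixed points.

Our undecidability results use specially constructed frames. As Section 7 shows, a particular logic may be decidable for more orders. It would be useful to characterize the regular classes on which unrestricted orders are harmless. The classification for finite sets of forbidden posets also remains open, and semiorders show that shrinking a class of orders can destroy decidability. Finally, we have studied only monotonic entailment, and the corresponding questions for minimal-model entailment remain to be addressed.

## 10. REFERENCES

[1] R. Bloem and J. Engelfriet. Monadic second order logic and node relations on graphs and trees. In *Structures in Logic and Computer Science*, LNCS 1261. Springer, 1997.

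[2] R. Booth and I. Varzinczak. Conditional inference under disjunctive rationality. In *Proc. AAAI*, 2021.

[3] R. Booth and I. Varzinczak. Interval orders, biorders and credibility-limited belief revision. arXiv:2604.27156, 2026.

[4] K. Britz, T. Meyer, and I. Varzinczak. Preferential reasoning for modal logics. *Electronic Notes in Theoretical Computer Science*, 278:55–69, 2011.

[5] K. Britz and I. Varzinczak. Defeasible modalities. In *Proc. TARK*, 2013. arXiv:1310.6409.

[6] K. Britz and I. Varzinczak. From KLM-style conditionals to defeasible modalities, and back. *Journal of Applied Non-Classical Logics*, 28:92–121, 2018.

[7] C. Carapelle, A. Kartzow, and M. Lohrey. Satisfiability of CTL\* with constraints. In *Proc. CONCUR*, 2013.

[8] A. Chafik, F. Cheikh-Alili, J.-F. Condotta, and I. Varzinczak. On the decidability of a fragment of preferential LTL. In *Proc. TIME*, LIPIcs 178, pages 19:1–19:19, 2020.

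[9] A. Chafik, F. Cheikh-Alili, J.-F. Condotta, and I. Varzinczak. Defeasible linear temporal logic. *Journal of Applied Non-Classical Logics*, 33:1–51, 2023.

[10] B. Courcelle and J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.

[11] P. Fishburn. *Interval Orders and Interval Graphs*. Wiley, 1985.

[12] M. Freund. Injective models and disjunctive relations. *Journal of Logic and Computation*, 3:231–247, 1993.

[13] N. Friedman and J. Halpern. On the complexity of conditional logics. In *Proc. KR*, 1994.

[14] D. Gabbay. Decidability results in non-classical logics, Part I. *Annals of Mathematical Logic*, 8:237–295, 1975.

[15] S. Kraus, D. Lehmann, and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44:167–207, 1990.

[16] D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence*, 55:1–60, 1992.

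[17] N. Leisegang, T. Meyer, and I. Varzinczak. Extending defeasibility for propositional standpoint logics. arXiv:2507.10133, 2025.

[18] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[19] J. Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In *Proc. TARK*, 1990.

[20] M. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS*, 141:1–35, 1969.

[21] U. Sattler and M. Vardi. The hybrid μ-calculus. In *Proc. IJCAR*, 2001.

[22] A. Sistla and E. Clarke. The complexity of propositional linear temporal logics. *Journal of the ACM*, 32:733–749, 1985.

[23] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, volume 3. Springer, 1997.

[24] S. Toruńczyk and T. Zeume. Register automata with extrema constraints, and an application to two-variable logic. *Logical Methods in Computer Science*, 18(1), 2022. arXiv:2101.03866.

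# APPENDIX

## A. PROOFS OF MAIN RESULTS

### A.1 Local graphs

Let $K$ be finite. An element $(t,k)$ of $T\times K$ lies *over* $t$. Two elements are *near* if they lie over equal or adjacent nodes. A *local graph* is a directed graph on a subset of $T\times K$ whose edges join near vertices. A set of vertices, or of near pairs, is coded by finitely many subsets of $T$. So MSO can quantify over such sets and express reachability.

LEMMA 1. *From MSO definitions of $W,R_1,\dots,R_n$ with parameters $\bar Z$, one can compute a definition, with the same parameters, of a local graph $G$ such that:*

- *each world is a vertex over itself, with no outgoing edges;*
- *the set $D(u)$ of worlds reachable from a vertex $u$ is never empty;*
- *for fixed $k_1,\dots,k_n\in K$, the pair $(w,k_i)$ is a vertex iff $R_i(w)\neq\emptyset$, and then $D(w,k_i)=R_i(w)$.*

PROOF. Take a parity automaton for "$w,x\in W$ and $(w,x)\in R_i$". It reads the tree labeled by $\bar Z$, with $w$ and $x$ marked. All marks lie on the simple path $\pi$ from $w$ to $x$. The following tests on a node $t$ and a state $q$ are MSO-definable from $\bar Z$:

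- the unmarked subtree at $t$ is accepted from $q$;
- some run on the unmarked tree outside that subtree starts in the initial state, reaches $t$ in state $q$, and is accepting on all branches avoiding $t$.

The parity condition ignores finite prefixes. Hence the marked tree is accepted iff one can choose transitions along $\pi$ that agree between neighbors and pass these tests in every direction leading off $\pi$.

An *inner vertex* over $t$ records:

- the index $i$;
- the direction from which the path enters $t$, or that it starts there;
- a different direction in which it leaves, or that it ends there;
- a transition that suits the label and marks of $t$ and passes the tests in all unused directions.

Join inner vertices over adjacent nodes when their indices, directions and states agree. Join $(w,k_i)$ to the inner vertices of index $i$ that start at $w$, and join those that end at $x$ to the world $x$. A walk in a tree that never turns back is a simple path. So $x$ is reachable from $(w,k_i)$ iff $(w,x)\in R_i$. Finally, delete the vertices from which no world is reachable. □

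### A.2 Proof of Theorem 2

Take $G$ from Lemma 1. Extend a ranking $\kappa$ of the worlds to all vertices by $\kappa(u):=\min\{\kappa(x)\mid x\in D(u)\}$. Values do not decrease along edges. Call an edge *tight* if its ends have equal values. Then $x\in\widetilde R_i(w)$ iff a path of tight edges leads from $(w,k_i)$ to $x$.

We claim that a set $H$ of edges is the set of tight edges of some ranking iff:

(a) from every vertex an $H$-path leads to a world;

(b) every non-empty set $X$ of vertices has a non-empty subset $Y$ such that no $H$-edge joins $Y$ and $X\setminus Y$ in either direction, and no edge outside $H$ leads from $X$ to $Y$.

For a set of tight edges, (a) holds because minima of ordinals are attained. For (b), let $Y$ consist of the vertices of least value in $X$.

Conversely, assume (a) and (b). By transfinite recursion, let $X_\xi$ be the set of vertices not removed before stage $\xi$. As long as it is non-empty, remove a subset $Y_\xi$ given by (b), and put $f(u):=\xi$ for $u\in Y_\xi$.

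Consider an edge $u\to v$. If it is in $H$, then (b) at stage $\min(f(u),f(v))$ gives $f(u)=f(v)$. If it is not in $H$, then $f(v)\le f(u)$ would violate (b) at stage $f(v)$, so $f(u)<f(v)$. Thus $f(u)\le f(x)$ for all $x\in D(u)$, with equality for some $x$ by (a). So $f$ is the extension of its own restriction to the worlds, and $H$ is its set of tight edges.

Conditions (a) and (b) are MSO-expressible. Add $H$ to the parameters, add (a) and (b) to $\chi$, and define each $\widetilde R_i$ by $H$-paths. This proves the theorem for ranked orders.

For well-orders, require in addition that every $\widetilde R_i(w)$ have at most one element. A well-order is a ranking with this property. Conversely, refining such a ranking to a well-order leaves all the $\widetilde R_i$ unchanged. □

### A.3 Proof of Theorem 3

The endpoints of a well-founded interval order need not be well-ordered. We therefore first treat arbitrary linear orders. Write $A\lhd A'$ if some element of $A$ is strictly below every element of $A'$.

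LEMMA 2. *Let $\mathcal F$ be a regular class with relations $A_j,A'_j$. The expansions of its members by the predicates $\{w\mid A_j(w)\lhd A'_j(w)\}$, as $<$ ranges over all linear orders of the domain, form a regular class, whose definition can be computed.*

PROOF. Take $G$ from Lemma 1. A linear order on the worlds induces a total preorder on the vertices:
$$u\preccurlyeq v\quad\text{iff}\quad\text{for every }x\in D(v)\text{ there is }y\in D(u)\text{ with }y\le x .$$
Thus $D(u)\lhd D(v)$ iff $v\not\preccurlyeq u$. If $A_j(w)$ and $A'_j(w)$ are non-empty, they are represented by two vertices over $w$. If either is empty, the comparison does not depend on the order. It therefore suffices to characterize in MSO the restrictions of these preorders to near pairs.

A *pattern* is a set $\sqsubseteq$ of near pairs that contains all edges and relates any two near vertices in at least one direction. Let $\sqsubseteq^*$ be its transitive closure, with strict part $\sqsubset^*$ and equivalence $\equiv$. The restriction of $\preccurlyeq$ is always a pattern. We claim that a pattern arises in this way iff:

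(i) for near $u,v$, if $u\sqsubseteq^*v$ then $u\sqsubseteq v$;

(ii) if $u\equiv x$ for a world $x$, then $x\in D(u)$;

(iii) for every $u$ and every finite set $X$ of vertices with $u\sqsubset^*v$ for all $v\in X$, some $y\in D(u)$ satisfies $v\not\sqsubseteq^*y$ for all $v\in X$.

These conditions are MSO-expressible, so the claim proves the lemma.

*Necessity.* We have ${\sqsubseteq^*}\subseteq{\preccurlyeq}$, which gives (i). If $u\equiv x$, then some $y\in D(u)$ has $y\le x$, and every $y\in D(u)$ has $x\le y$. This gives (ii).

If $u\sqsubset^*v$, then $v\not\preccurlyeq u$, since otherwise every step of a $\sqsubseteq$-chain from $u$ to $v$ could be reversed. So for each $v\in X$ some $y_v\in D(u)$ is below all of $D(v)$. The least $y_v$ satisfies (iii). If $X$ is empty, any $y\in D(u)$ does.

*Sufficiency.* The $\equiv$-classes $[u]$ are partially ordered by $\sqsubseteq^*$. We construct a linear extension $<$ such that
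$$[u]<[v]\quad\text{implies}\quad[y]<[v]\text{ for some }y\in D(u).\tag{2}$$
We maintain a finite list of classes, ordered consistently with $\sqsubseteq^*$. Any further class can be inserted into such a list. We treat the countably many pairs $(u,v)$ one after another.

To treat $(u,v)$, choose a finite prefix-closed $T_0\subseteq T$ such that the set $O$ of vertices over $T_0$ contains $u$, $v$ and a member of every listed class. Insert the classes of all members of $O$. If $[u]\not<[v]$, nothing is needed. If $u$ is equivalent to a world, (ii) gives (2).

Otherwise apply (iii) to $X:=\{o\in O\mid u\sqsubset^*o\}$, and obtain $y\in D(u)$. We have $u\sqsubset^*y$ and $y\notin X$, so $y\notin O$. Let $t$ be the longest prefix of the node $y$ that lies in $T_0$. Every $\sqsubseteq$-chain from $O$ to $y$ visits a vertex over $t$. In particular $u\sqsubseteq^*u'\sqsubseteq^*y$ for some $u'$ over $t$. The choice of $y$ gives $u'\notin X$, so $u'\equiv u$.

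Now let $o\in O$ and $o\sqsubseteq^*y$. Then $o\sqsubseteq^*o'\sqsubseteq^*y$ for some $o'$ over $t$, and again $o'\notin X$. The vertices $o'$ and $u'$ are near and hence comparable. It follows that $o'\sqsubseteq^*u$, and so $o\sqsubseteq^*u$. In particular $[y]$ is not yet listed. On the other hand, $y\sqsubseteq^*o$ implies $u\sqsubset^*o$. We may therefore insert $[y]$ immediately after $[u]$, which secures (2).

The union of the lists is the required extension. By (ii), distinct worlds lie in distinct classes, so we obtain a linear order on the worlds. It remains to compare its preorder with $\sqsubseteq$ on a near pair $u,v$.

- Suppose $u\sqsubseteq v$, and let $x\in D(v)$. Then $[u]\le[x]$. By (ii) or (2), some $y\in D(u)$ has $y\le x$. Hence $u\preccurlyeq v$.
- Suppose $u\not\sqsubseteq v$. Then $[v]<[u]$ by (i). By (2), some element of $D(v)$ is below $[u]$, and so below all of $D(u)$. Hence $u\not\preccurlyeq v$. □

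Let $E:=\{l_x,r_x\mid x\in W\}$ consist of two copies of $W$. The next lemma adds well-foundedness to Fishburn's representation of interval orders [11].

LEMMA 3. *A relation $\prec$ on $W$ is a well-founded interval order iff there are an ordinal-valued $\kappa$ on $E$, with $\kappa(l_x)<\kappa(r_x)$ for all $x$, and a linear order $<'$ on $E$, such that $y\prec x$ iff $r_y<l_x$. Here $<$ compares by $\kappa$ and breaks ties by $<'$.*

PROOF. Given such data, we have $l_x<r_x$, so $\prec$ is the order of a family of intervals. It is well-founded because $y\prec x$ implies $\kappa(l_y)<\kappa(r_y)\le\kappa(l_x)$.

Conversely, in an interval order the sets $\{y\mid y\prec x\}$ are nested. Order the $l_x$ linearly, in accordance with inclusion of these sets. Each set $\{l_x\mid y\prec x\}$ is then a final segment, and we insert $r_y$ in the cut just before it. This gives a linear order $<$ on $E$ with $y\prec x$ iff $r_y<l_x$.

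Let $h(x):=\sup\{h(y)+1\mid y\prec x\}$ be the ordinal height, and put $\kappa(e):=\sup\{h(y)+1\mid r_y\le e\}$. Then $\kappa$ is non-decreasing along $<$, and $\kappa(l_x)=h(x)<\kappa(r_x)$. Take $<'$ to be $<$. □

We now prove the theorem. Pass to the domain $E$, identifying $w$ with $l_w$, and define
$$A_j(w):=\{l_x\mid x\in S_j(w)\setminus B_j\},\qquad A'_j(w):=\{r_y\mid y\in S_j(w)\}.$$
Under the representation of Lemma 3, $\min S_j(w)\not\subseteq B_j$ iff $A_j(w)\lhd A'_j(w)$ with respect to $<$. Let $M_j(w)$ be the set of elements of least $\kappa$-value in $A_j(w)\cup A'_j(w)$. It is an initial segment of this union, and is non-empty if the union is. So the comparison is equivalent to
$$A_j(w)\cap M_j(w)\ \lhd\ A'_j(w)\cap M_j(w)\quad\text{with respect to }<'.\tag{3}$$

Apply Theorem 2 to the relations $A_j\cup A'_j$ and $w\mapsto\{l_w,r_w\}$. Keep the expansions in which $\min\{l_w,r_w\}=\{l_w\}$ for all $w$. This supplies the relations $M_j$ for exactly the functions $\kappa$ allowed in Lemma 3.

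Since $<'$ is independent of $\kappa$, we can next apply Lemma 2 to the pairs of relations in (3). Require each $P_j$ to be the complement in $W$ of the resulting predicate, and return to the original domain and symbols. Every step preserves regularity effectively. □

### A.4 Proof of Theorem 4

We first construct comparators, and then give the reduction.

**Case 1: all orders, or $Q$ is not a disjoint union of chains with at most two elements.** Use (1). Its solution for $n=m$ is a disjoint union of such chains, so it is $Q$-free.

Any other $Q$ that does not embed in $\mathbf{2+2}$ is a disjoint union of at least three such chains. Cases 2 to 6 cover these posets. By transitivity, disjoint pairs $a_i\prec b_i$ with $a_i\not\prec b_j$ for $i\ne j$ induce a disjoint union of two-element chains. We use this fact in Cases 3 and 4.

Cases 2 to 4 have points $p_i,q_i$ for $1\le i\le n$ and a set $X=\{x_1,\dots,x_m\}$. They share the constraints
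$$p_i\prec q_{i'}\ \ (i\ne i'),\qquad p_i\not\prec q_i .$$
These make the $q_i$ pairwise incomparable, since $q_{i'}\prec q_i$ would give $p_i\prec q_i$.

**Case 2: $Q=\mathbf{2+1+1}$.** Add a point $z$ and require $z\prec x_j$, $z\parallel q_i$ and $\{q_i\}\not\ll X$ for all $i,j$.

If $n>m$, some $x\in X$ lies above neither of two points $q_i,q_{i'}$. It lies below neither, because $z\prec x$. So $z,x,q_i,q_{i'}$ form $Q$.

If $n=m$, use three layers: the $p_i$, then the $q_i$ and $z$, then $X$. Put each point below all points of higher layers, except that $p_i\parallel q_i$ and $q_i\parallel x_i$. Any three pairwise incomparable points lie in one layer. All four points of a copy of $Q$ would thus lie in one layer, which is impossible.

**Case 3: $Q=\mathbf{2+2+1}$.** Require $X\not\ll\{q_i\}$ and $\{p_i\}\not\ll X$ for all $i$.

If $n>m$, some $x\in X$ lies above neither of two points $p_i,p_{i'}$. The chains $p_i\prec q_{i'}$ and $p_{i'}\prec q_i$ together with $x$ form $Q$.

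If $n=m$, take only the pairs $p_i\prec q_j$ and $p_i\prec x_j$ for $i\neq j$. Call the $p_i$ lower points and the others upper points. Each upper point *misses*, that is, fails to lie above, only one lower point. In a copy of $Q$, an isolated upper point would miss two. An isolated lower point would be a second point missed by the top of a chain. So the order is $Q$-free.

**Case 4: $Q=\mathbf{2+2+2}$.** Add a point $z$ and require $z\prec x_j$, $z\not\prec q_i$ and $\{p_i\}\not\ll X$ for all $i,j$.

If $n>m$, take $x,i,i'$ as in Case 3. The chains $p_i\prec q_{i'}$, $p_{i'}\prec q_i$ and $z\prec x$ form $Q$.

If $n=m$, extend the order of Case 3 by a lower point $z$ below all of $X$. In a copy of $Q$, each top misses two of the three bottoms. So each top is some $q_j$, and $z$ is one of the bottoms. But $z$ lies below no $q_j$.

**Case 5: $Q=\mathbf{1+1+1}$.** Take points $s_0,\dots,s_m$ and $f_0,\dots,f_{n-1}$, and points $g_i,h_i$ for $0\le i<n-1$. Wherever the indices exist, require
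$$s_i\parallel s_{i+1},\qquad f_i\prec f_{i+1},\qquad s_0\prec f_0,\qquad s_m\not\prec f_{n-1},\tag{4}$$
and also $f_0\parallel s_1$, $f_i\parallel g_i$, $g_i\parallel h_i$ and $h_i\parallel f_{i+1}$.

By Dilworth's theorem, a finite order with no three-element antichain splits into two chains. Incomparable points lie in different chains, so the constraints put $s_i$ and $f_i$ in the same chain.

Let $n>m$. If $s_i\prec f_i$ and $i<m$, then $f_{i+1}\prec s_{i+1}$ would give $s_i\prec s_{i+1}$. Hence $s_{i+1}\prec f_{i+1}$. By induction $s_m\prec f_m\preceq f_{n-1}$, contradicting (4).

If $n=m$, order $\mathbb R\times\{0,1\}$ by $(t,c)\prec(t',c')$ iff $t'-t>|c-c'|$. This is a partial order by the triangle inequality, and it is a union of two chains. Put $\varepsilon:=1/(10n)$. With second coordinates taken modulo 2, all constraints are satisfied by
$$s_i=(i,\,i),\quad f_i=(i+(i+1)\varepsilon,\,i),\quad g_i=(i+\tfrac13,\,i+1),\quad h_i=(i+\tfrac23,\,i).$$

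**Case 6: $Q$ has more than three components.** Write $Q=Q_0+Q_1$, where $Q_0$ consists of three smallest components. Extend the comparator for $Q_0$ by points constrained to form a copy of $Q_1$, incomparable with all its other points.

It suffices to see that $P+Q_1$ is $Q$-free iff $P$ is $Q_0$-free. A copy of $Q_0$ in $P$ gives a copy of $Q$. Conversely, an embedding of $Q$ sends at most one component into each chain of $Q_1$. It therefore sends at least three components into $P$, and these contain $Q_0$.

**Case 7: semiorders.** Use only the points $s_i,f_i$ and the constraints (4).

Suppose $s_i\prec f_i\prec f_{i+1}$. Since $\mathbf{3+1}$ is omitted, $s_{i+1}$ is comparable with one of these three points. It lies above none of them, so $s_{i+1}\prec f_{i+1}$. As in Case 5, this excludes $n>m$.

If $n=m$, give $s_i$ the value $i$ and $f_i$ the value $(i+1)(1+\varepsilon)$. Put one point below another when its value is smaller by more than 1. This is a semiorder satisfying (4).

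**Case 8: interval orders, with a fixed point.** Here the comparator has one additional kind of constraint. Take points $z,z'$, and points $u^-,u^+$ for each $u\in\{s_1,\dots,s_n,t_1,\dots,t_{m+1}\}$. For all $u$ and $i$, require
$$z\prec z',\quad z\not\prec u^+,\quad u^+\not\prec z',\quad u^-\not\prec u^+,\quad s_1^-\not\prec t_1^+,\quad s_i^-\prec t_{m+1}^+ .$$
Let $R_a$ lead from each $s_i^-$ to itself and all $t_j^+$, and from each $t_j^-$ to itself and all $s_i^+$. Let $R_b$ consist of the pairs $(t_j^+,t_{j+1}^-)$ and $(s_{i+1}^+,s_i^-)$. Require $\mu Z.\boxdot_a\Box_bZ$ everywhere. This says that no infinite path alternates between $\widetilde R_a$ and $R_b$.

In an interval order, the first three constraints make the $u^+$ pairwise incomparable. So $t_j^+\in\widetilde R_a(s_i^-)$ iff $s_i^-\not\prec t_j^+$, and symmetrically. The fourth constraint implies that $s_i^-\prec t_j^+$ and $t_j^-\prec s_i^+$ cannot both hold.

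Let $n>m$, and suppose $s_i^-\not\prec t_i^+$ with $i\le m$. Then $t_{i+1}^-\prec s_{i+1}^+$, since otherwise
$$s_i^-\to t_i^+\to t_{i+1}^-\to s_{i+1}^+\to s_i^-$$
would be an alternating cycle. Hence $s_{i+1}^-\not\prec t_{i+1}^+$. Induction gives $s_{m+1}^-\not\prec t_{m+1}^+$, contradicting the last constraint.

If $n=m$, put $c(t_j):=2j$, $c(s_i):=2i+1$ and $N:=2m+3$. Use the intervals
$$u^-=[0,c(u)],\quad u^+=[c(u),N+1],\quad z=[N,N],\quad z'=[N+1,N+1].$$
The order constraints hold. Four steps of an alternating path from $s_i^-$ visit $t_j^+,t_{j+1}^-,s_k^+,s_{k-1}^-$ with $k\le j\le i$. So all such paths are finite.

**Combining solutions.** Solutions of finitely many comparators, together with further single points, combine into one order of the class. In Case 1, take the disjoint union. In the other cases, stack them one above another. Each forbidden poset is then disconnected, so any copy of it would lie in a single summand. Conversely, an order in the class restricts to an order in the class on each comparator.

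**The reduction.** Fix a deterministic counter machine for which halting is undecidable when the first counter holds an input $k$ and the others are zero [18]. Write a configuration as a state letter followed by one block for each counter, using $c+1$ letters for the value $c$. A *sketch* is a finite sequence of configurations such that:

- the first is initial, for some input, and the last is halting;
- successive states agree with the program and its zero tests;
- a counter is positive after an increment and before a decrement.

Sketches form a regular language. For each step and each counter, take the old and the new block, and drop the first letter of the one that should be longer, if any. This gives two non-empty segments, of lengths $n$ and $m$. A sketch is a run iff $n=m$ for every such pair.

The worlds of the frame of a sketch are its positions and, for each pair of segments, the points of the comparators for $(n,m)$ and for $(m,n)$. Lay each indexed sequence of points along the segment that determines its length. Put the boundedly many remaining points at the start of a segment. Each position then carries boundedly many worlds.

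In every case above, the constraints fall into boundedly many families. Each family has the form "$Y(w)\ll X(w)$ for all $w\in I$" or "$Y(w)\not\ll X(w)$ for all $w\in I$". The sets are specified using whole sequences, points at a fixed distance from their ends, and equality or succession of indices *along one segment*. So $I$, $Y$ and $X$ are MSO-definable in the sketch.

Where a family compares neighbors in one sequence, split it by the parity of the index. Each family then has a definable set $B$ that contains every $Y(w)$ and is disjoint from every $X(w)$. With $R(w):=X(w)\cup Y(w)$, we have $Y(w)\ll X(w)$ iff $\min R(w)\subseteq B$.

Give the frame the following relations:

- the relation $R$ of each family, and in Case 8 also $R_a$ and $R_b$;
- the universal relation, and the successor relation on positions;
- the identity relation on each set $I$ and $B$, on the first position, and on the positions of each letter.

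The last relations let formulae $\neg\Box_i\bot$ name those sets. By the closure properties of Section 2, these finite frames form a regular class, which does not depend on $k$.

Let $\varphi_k$ say that the current world is the first position, that the input is $k$, and that all constraints hold. If the machine halts on $k$, the frame of its run satisfies $\varphi_k$ with the combined order. If $\varphi_k$ is satisfied on the frame of a sketch, then $n\le m$ and $m\le n$ for every pair of segments. That sketch is then a halting run on input $k$. □

### A.5 Proof of Theorem 1

The posets with at least two elements that embed in $\mathbf{2+2}$ are $\mathbf 2$, $\mathbf{1+1}$, $\mathbf{2+1}$ and $\mathbf{2+2}$. The first three embed in $\mathbf{2+1}$. Both negative assertions therefore follow from Theorem 4.

Let $Q$ be one of the first three, and let $\varphi\in\widetilde{\mathcal L}_\mu$. Add a predicate for each atom. For each conditional, add a fresh predicate $P$ and the relation $W\times P$. The expansions by the minimized relations form a regular class. For $Q=\mathbf 2$ this holds because the order is empty, and otherwise it is Theorem 2. An MSO sentence over this class says that each $P$ is the extension of its antecedent and that $\varphi$ holds somewhere. Rabin's theorem decides whether some member satisfies it.

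For $Q=\mathbf{2+2}$ and $\varphi\in\widetilde{\mathcal L}_c$, add predicates for all atoms, including the $p_j$, and define the $S_j$ and $B_j$ of Section 3. By Theorem 3, the models that some interval order fits form a regular class. Rabin's theorem decides whether $\varphi^\flat$ holds somewhere in one of them. □

### A.6 Proofs of Theorem 5 and Corollary 1

Fix data $S_j,B_j,P_j$ as in Definition 3. In both kinds of demand below, $S=S_j(w)$ for some $j$ and $w$.

- A *positive demand* is a pair $(x,S)$ with $w\in P_j$ and $x\in S\setminus B_j$. It is met if $x\notin\min S$.
- A *negative demand* is a pair $(C,S)$ with $w\notin P_j$ and $C=S\setminus B_j$. It is met if $C\cap\min S\ne\emptyset$.

An order, on worlds or on states, fits iff it meets all demands. Define the monotone operators
$$L(U):=\{x\mid S\cap U\neq\emptyset\text{ for every positive demand }(x,S)\},$$
$$N(Y):=\{x\mid C\cap Y\neq\emptyset\text{ for every negative demand }(C,S)\text{ with }x\in S\}.$$

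**Part 1.** Let $J(Y)$ be the least fixed point of $U\mapsto L(U)\setminus Y$. We claim that some order on states fits iff
$$J(\emptyset)=W,\quad\text{and}\quad C\cap L(J(S))\ne\emptyset\text{ for every negative demand }(C,S).\tag{5}$$
This condition is MSO-expressible. The required sentence says that some valuation satisfies (5) and makes $\varphi^\flat$ true somewhere.

Suppose an order fits. Every state $s$ then satisfies $\ell(s)\in L(\ell(\{s'\mid s'\prec s\}))$. By well-founded induction, a downward closed set of states with no label in $Y$ has all its labels in $J(Y)$. Taking all states gives $J(\emptyset)=W$. For a negative demand, take a state $s$ that is minimal in $\ell^{-1}(S)$ and has its label in $C$. The labels of its predecessors lie in $J(S)$, so $\ell(s)\in L(J(S))$.

Conversely, assume (5). Call a well-order of $W$ *good* if each world belongs to $L$ of its set of predecessors. Listing $J(\emptyset)$ by fixed-point stages gives a good well-order $<_0$.

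For a negative demand $(C,S)$, first list $J(S)$ by stages. Then list one $x\in C\cap L(J(S))$, and then the remaining worlds according to $<_0$. This well-order is good, and $x$ is the first element of $S$ in it.

Let $\Sigma$ be the disjoint union of all these chains, including $<_0$. Goodness ensures that every positive demand is met. Each negative demand is met in its own chain.

**Part 2.** We claim that some ranking fits iff $S\neq\emptyset$ for every negative demand $(C,S)$, and the least fixed point of
$$\Phi(U):=\nu Y.\,(L(U)\cap N(Y))$$
is $W$. Here $\nu$ denotes the greatest fixed point.

Suppose a ranking fits. Then the first condition is clear. Let $W_{<\xi}$ and $W_{\le\xi}$ be the sets of worlds of rank less than $\xi$ and at most $\xi$. We have $W_{\le\xi}\subseteq L(W_{<\xi})\cap N(W_{\le\xi})$, and so $W_{\le\xi}\subseteq\Phi(W_{<\xi})$. By induction, every world lies in the least fixed point.

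Conversely, put $U_\xi:=\Phi(\bigcup_{\eta<\xi}U_\eta)$, and rank $x$ by the least $\xi$ with $x\in U_\xi$. Such an $x$ lies in $L(\bigcup_{\eta<\xi}U_\eta)$, so its positive demands are met. For a negative demand $(C,S)$, take $x\in S$ of least rank $\xi$. Since $x\in N(U_\xi)$, some element of $C$ has rank at most $\xi$, and it is minimal in $S$.

The sets $L(U)$ and $N(Y)$ are defined by the formulae
$$\bigwedge_j\big(b_j\vee[S_j^{-1}](p_j\to\langle S_j\rangle U)\big),\qquad\bigwedge_j[S_j^{-1}]\big(p_j\vee\langle S_j\rangle(\neg b_j\wedge Y)\big).$$
For a conditional with antecedent $\alpha$, read $\langle S_j\rangle\gamma$ as $\langle u\rangle(\alpha^\flat\wedge\gamma)$ and $[S_j^{-1}]\gamma$ as $\alpha^\flat\to[u]\gamma$, where $[u]$ is the universal modality. The required formula is
$$\varphi^\flat\wedge[u]\Big(\bigwedge_j(p_j\vee\langle S_j\rangle\top)\wedge\mu U.\nu Y.\big(L(U)\wedge N(Y)\big)\Big).\qquad\square$$

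**Corollary 1.** The first assertion follows from Part 1. For the second, a preferential model is a state model in which $\ell$ is the identity. Conversely, over a countable frame the set $\Sigma$ constructed in Part 1 is countable. Pulling the relations and the valuation back along $\ell$ gives a preferential model on a blow-up. By induction on formulae, each $s$ satisfies in it the same formulae as $\ell(s)$ does in the state model. □

### A.7 Proof of Theorem 6

Form $\varphi^\flat$, $p_j$ and $b_j$ as in Section 3. Take further fresh atoms $a$ and $e_1,\dots,e_m$, and write $\mathsf F$ and $\mathsf G$ for "eventually" and "always". Let $\Theta$ be the conjunction, over all $j,k$, of
$$\mathsf Fa,\qquad a\wedge p_j\to b_j,\qquad\neg a\to(p_j\leftrightarrow\mathsf Xp_j),\tag{6}$$
$$\neg p_k\to\mathsf Fe_k,\qquad e_k\to a\wedge\neg b_k,\qquad\neg p_k\wedge\neg e_k\to\mathsf X\neg p_k,\tag{7}$$
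$$\neg p_k\wedge p_j\to\big(\neg e_k\ \mathsf U\ (e_k\wedge b_j)\big).\tag{8}$$
We show that $\varphi$ is satisfiable iff the LTL formula $\varphi^\flat\wedge\mathsf G\Theta$ is. Since LTL satisfiability is PSPACE-complete [22] and LTL is a sublanguage, this gives the complexity. Both languages look only forward, so we may assume satisfaction at time 0.

Suppose a preference order fits, and put $M_t:=\min[t,\infty)$. Two facts hold.

- If $x\in M_t$ and $t\le s\le x$, then $x\in M_s$.
- If $t\notin M_t$, then $M_t=M_{t+1}$. Indeed some $y>t$ has $y\prec t$, so every point above $t$ is also above $y$.

Let $a$ hold at $t$ iff $t\in M_t$. Since $M_t\neq\emptyset$, the two facts give (6).

For each $k$, proceed from left to right. At the first untreated $t$ where $p_k$ fails, choose $x\in M_t$ where $b_k$ fails. Mark $x$ with $e_k$, and regard $[t,x]$ as treated. We have $x\in M_s$ for all $s\in[t,x]$. So these intervals partition the points where $p_k$ fails, and (7) and (8) hold.

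Conversely, suppose $\Theta$ holds everywhere. Let $t^+$ be the first $a$-point at or after $t$. For an $a$-point $x$, let $l(x)$ be the least $t\le x$ such that, for every $j$, if $p_j$ holds somewhere in $[t,x]$ then $b_j$ holds at $x$. It exists by (6).

Assign to each $a$-point $x$ the interval $[l(x),x]$, and to every other point $x$ the interval $[x^++1,x^++1]$. This defines a well-founded interval order. The least right endpoint of a point in $[t,\infty)$ is $t^+$. Hence $M_t$ consists of the $a$-points $x\ge t^+$ with $l(x)\le t^+$. By (6), each $p_j$ has the same value at $t$ and at $t^+$.

If $p_j$ holds at $t$, the definition of $l$ shows that $b_j$ holds throughout $M_t$. If $p_k$ fails at $t$, let $x$ be the first $e_k$-point at or after $t^+$. By (7), it is an $a$-point where $b_k$ fails, and $p_k$ fails throughout $[t^+,x]$. By (8), $l(x)\le t^+$, so $x\in M_t$. Thus the interval order fits, and it satisfies $\varphi$. □
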